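# Second-order size and power of win-statistic tests in cluster-randomized trials with hierarchical composite outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

The available tests for win statistics in cluster-randomized trials (CRTs) agree to first order under no treatment effect, so the choice among them has rested on simulation. We ask which of the simulated rankings hold for every trial. For 1:1 allocation of $M$ clusters, we derive the exact $1/M$ term in the type I error rate of six procedures and four win measures. The comparison rule is arbitrary, and the expansion also holds conditionally on the observed outcomes. At the usual levels, the excess size of the clustered rank-sum Wald test has a universal ceiling, whereas that of the $U$-statistic Wald test does not. Their difference splits into a cluster-size term and a cyclic term, and we bound the latter sharply. With equal cluster sizes, exactly two of the ten pairwise rankings of the five analytic tests are universal. Against alternatives aligned with the win score, every power difference of order $1/M$ is due to size. We also obtain corrected tests with size error $o(1/M)$ and, as a special case, the leading level error of the Brunner–Munzel test.

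**Keywords:** cluster-randomized trial; Edgeworth expansion; jackknife; permutation test; type I error rate; win ratio

## 1 Introduction

Many CRTs randomize only a few dozen clinics or communities. When the endpoint is a hierarchical composite, the treatment effect is often summarized by comparing every treated participant with every control (Buyse, 2010; Pocock et al., 2012). The comparisons are numerous, but there are few independent units, and the calibration of the test becomes a practical concern.

Zhang and Jeong (2021) proposed a Wald test based on clustered $U$-statistics (ZJ), and Fang, Cao and Li (2025) proposed one based on cluster rank sums (FCL). Fang et al. (2026) compared these with a jackknife Wald test (JK), a permutation test, a cluster version of the Finkelstein–Schoenfeld (1999) test (FS), and a jackknife empirical likelihood test (JEL; Jing, Yuan and Zhou, 2009). In their simulations with 20 clusters, FCL was close to or below the nominal level. ZJ and JEL were liberal and rejected more often under the alternative, and JK was intermediate. Their theory is of first order and does not separate these tests.

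Higher-order theory exists for related statistics. Bickel and van Zwet (1978) and Robinson (1978) expanded linear permutation statistics, and our FS and FCL coefficients for the net benefit have the form their work suggests. DiCiccio, Hall and Romano (1991) treated empirical likelihood for smooth functions of means, and Gafarov and Ura (2026) corrected cluster-robust $t$ tests in regression. For $U$-statistics and other symmetric statistics, the expansions with remainder $o(1/M)$ of Bickel, Götze and van Zwet (1986) and Bloznelis and Götze (2022) impose eigenvalue or non-reducibility conditions on the kernel; see Maesono (1997) for studentized statistics. We know of no explicit second-order comparison of the win tests.

We provide that comparison, with no rank condition on the kernel. Under balanced allocation, all six tests turn out to be perturbations of order $1/M$ of a single linear statistic. Their differences can then be computed from a local limit theorem at the rejection boundary.

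Section 2 defines the tests, and Section 3 states the results. Section 4 sets them against the published simulations, and Section 5 discusses their use and limits. Proofs are in the Appendix.

## 2 Formulation of the win tests

Of $M=2m$ clusters, $m$ are chosen completely at random for treatment. Put $\epsilon_i=1$ for treated clusters and $\epsilon_i=-1$ for controls. Cluster $i$ has record $\mathcal C_i=(N_i,Y_{i1},\dots,Y_{iN_i})$. The comparison rule $\mathcal W$ is measurable and antisymmetric, with values in $\{-1,0,1\}$. It may involve censoring and need not be transitive. Define

$$H_{il}=\sum_{j,j'}\mathcal W(Y_{ij},Y_{lj'}),\qquad S_i=\sum_l H_{il}.$$

For the win ratio, let $K_{il}=\sum_{j,j'}|\mathcal W(Y_{ij},Y_{lj'})|$. For the net benefit, win odds and desirability of outcome ranking (DOOR), let $K_{il}=N_iN_l$. Write $K_\times$ for the sum of $K_{il}$ over treated–control pairs, and set

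$$\hat\theta=\sum_{i:\epsilon_i=1}S_i\big/K_\times .$$

The estimated net benefit is $\hat\theta$ and DOOR is $(1+\hat\theta)/2$; for these we put $\lambda=0$. The log win odds and log win ratio both equal $2\operatorname{atanh}\hat\theta$; for these we put $\lambda=1$.

The following are the two-sided tests of Fang et al. (2026) in this notation.

- **FS** divides $\sum_{\epsilon_i=1}S_i$ by its randomization standard deviation and uses a normal reference. We use the same test for all four measures.
- **FCL** is the two-sample $t$ statistic of the $S_i$.
- **ZJ** studentizes $\hat\theta$ with the variance estimate
$$\frac{m}{m-1}K_\times^{-2}\sum_i\Big\{\sum_{l:\epsilon_l\ne\epsilon_i}(\epsilon_iH_{il}-\hat\theta K_{il})\Big\}^2 .$$
- **JK** studentizes the estimate, on its own scale, with the delete-one-cluster jackknife variance.
- **JEL** tests the mean of the corresponding pseudo-values by empirical likelihood, with a $\chi^2_1$ reference.
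- The **permutation test** ranks $|\hat\theta|$ among all allocations.

When $\lambda=1$, the delta method multiplies the FCL and ZJ statistics by $(1-\hat\theta^2)\operatorname{atanh}(\hat\theta)/\hat\theta$. The three Wald tests use the $t_{M-2}$ reference. Any decision may be taken when a statistic is undefined.

Let $\mathcal C,\mathcal C'$ be independent records with law $P$. Regard $H$ and $K$ as functions of this pair, and let a prime denote evaluation at $\mathcal C'$. We assume two conditions.

**(C1)** The records are independent with law $P$, and independent of the allocation. Cluster sizes are bounded.

**(C2)** The law of $E(H\mid\mathcal C)$ has a nonzero absolutely continuous component.

Condition (C1) expresses no treatment effect. It permits informative cluster sizes and any dependence within clusters. Condition (C2) is a smoothness requirement, typically supplied by a continuously distributed event time.

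Put $\sigma=\operatorname{sd}\{E(H\mid\mathcal C)\}/EK$ and

$$h=\frac{H}{\sigma\,EK},\qquad k=\frac K{EK},\qquad r=E(h\mid\mathcal C),\qquad w=E(k\mid\mathcal C).$$

Thus $r$ is the cluster's standardized win score and $w$ its relative weight, with $Er=0$ and $Er^2=Ew=1$. Finally, define

$$a=h+2wr',\qquad f=E(ar'\mid\mathcal C),\qquad \beta=Er^4,\qquad b=E(r^2w),\qquad \omega=E(krr').$$

## 3 Developing a second-order comparison

Fix $\alpha\in(0,1)$. Let $z$ be the upper $\alpha/2$ normal quantile and $\phi$ the standard normal density.

### 3.1 Type I error rate

Let $\alpha_j^*$ be the fraction of allocations for which test $j$ rejects, with the records held fixed. Its expectation is the usual type I error rate.

**Theorem 1.** Under (C1) and (C2),

$$E\big|M(\alpha_j^*-\alpha)-z\phi(z)\kappa_j\big|\to0 .$$

In particular, the type I error rate is $\alpha+z\phi(z)\kappa_j/M+o(1/M)$. Here $\kappa_{\rm perm}=0$ and

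$$
\begin{aligned}
\kappa_{\rm FS}&=-\beta(z^2-3)/6,\\
\kappa_{\rm FCL}&=(3-\beta)(z^2-3)/6-\tfrac{16}3\lambda\sigma^2z^2,\\
\kappa_{\rm ZJ}&=\kappa_{\rm FCL}+\Gamma,\\
\kappa_{\rm JK}&=\kappa_{\rm ZJ}-(4b-3),\\
\kappa_{\rm JEL}&=\kappa_{\rm ZJ}+\tfrac92-4E(wf)-4\omega+z^2\{\tfrac32+\tfrac\beta6-2E(r^2f)\}-8\lambda\sigma^2,
\end{aligned}
$$

where

$$\Gamma=4b-2-Ea^2+(z^2-1)\{2E(r^2f)-Ef^2-1\}-4\omega z^2 .$$

Using a normal reference for a Wald test adds $(z^2+1)/2$ to its coefficient.

The term in $\lambda$ shows that FCL is always more conservative for the ratio measures than for the net benefit, as Fang et al. (2026) observed.

### 3.2 Which rankings are universal

Take $K=NN'$, and suppose cluster size is non-informative: the law of a randomly chosen member does not depend on $N$. Define

$$d=Ew^2=1+\mathrm{CV}(N)^2,\qquad \chi=h-rw'+wr',\qquad g=E(\chi r'\mid\mathcal C).$$

The kernel $\chi$ is the part of the comparison between two clusters that their scores do not explain. For equal sizes, it is the cyclic component in the Hodge decomposition of Jiang et al. (2011). It can be nonzero even when $\mathcal W$ is transitive.

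**Theorem 2.** Assume (C1), (C2) and $z^2>3$, which holds for $\alpha\le0.083$.

(i) For every $P$, rule and win measure, $\kappa_{\rm FS}\le-(z^2-3)/6$ and $\kappa_{\rm FCL}\le(z^2-3)/3$.

(ii) If $K=NN'$ and cluster size is non-informative, then

$$\Gamma=(z^2+1)(2b-d-1)+\mathcal T,\qquad \mathcal T=(z^2-1)\{2E(r^2g)-Eg^2\}-E\chi^2,$$

and

$$\mathcal T\le\frac{(z^2-1)^2}{z^2+1}\,(\beta-1).\tag{1}$$

For every $\beta_0>1$, there are trials with equal cluster sizes for which $\beta\to\beta_0$ and the two sides of (1) have the same limit.

(iii) For the net benefit with equal cluster sizes, $\kappa_{\rm FS}<\kappa_{\rm FCL}$ and $\kappa_{\rm JK}<\kappa_{\rm ZJ}$ always. No other pairwise ranking of these five tests is universal. Indeed, both

$$\kappa_{\rm JEL}<\kappa_{\rm FS}<\kappa_{\rm FCL}<\kappa_{\rm JK}<\kappa_{\rm ZJ}
\quad\text{and}\quad
\kappa_{\rm JK}<\kappa_{\rm ZJ}<\kappa_{\rm FS}<\kappa_{\rm FCL}<\kappa_{\rm JEL}$$

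occur for a single continuous uncensored outcome. Each of $\kappa_{\rm ZJ}$, $\kappa_{\rm JK}$ and $\kappa_{\rm JEL}$ is unbounded above in this class.

At $\alpha=0.05$, part (i) bounds the size of FCL by $0.05+0.033/M+o(1/M)$.

Part (ii) identifies two sources of error in ZJ. If individual scores have a common variance and intracluster correlation $\rho\ge0$, then $E(r^2\mid N)\propto N\{1+(N-1)\rho\}$, which gives $b\ge d$. The first term is then at least $(z^2+1)\mathrm{CV}(N)^2$. It is the counterpart of the leverage bias of sandwich variances (Mancl and DeRouen, 2001). The second term, $\mathcal T$, has no counterpart for a difference in means, where $\chi=0$.

With one participant per cluster, ZJ is the statistic of Brunner and Munzel (2000). Simulations have found that test to be liberal, especially at small levels (Noguchi et al., 2021; see also Oku, 2026). The cyclic term accounts for most of this.

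**Corollary 1.** For two samples of size $M/2$ from one continuous distribution, the two-sided Brunner–Munzel test has size

$$\alpha+z\phi(z)\,\frac{4z^2-11}{5M}+o(1/M).$$

The correction is positive exactly when $z^2>11/4$, that is, for $\alpha$ below about $0.097$. The size is approximately $0.05+0.100/M$ at level $0.05$, and $0.005+0.089/M$ at level $0.005$.

### 3.3 Local power

Let $s(\mathcal C)$ be bounded with mean zero. Draw treated records from $(1+s/\sqrt M)P$ and control records from $(1-s/\sqrt M)P$. Put $\delta=E(rs)$, and let $\pi_j$ be the power of test $j$.

**Theorem 3.** Let $P$ satisfy the conditions of Theorem 1. For any two of the tests, with any win measures, $M(\pi_j-\pi_{j'})$ has a finite limit. This limit equals

$$\frac z2\{\phi(z-\delta)+\phi(z+\delta)\}(\kappa_j-\kappa_{j'})\tag{2}$$

in each of the following cases:

- (a) $s=\delta r$;
- (b) each of the two tests is FS or FCL;
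- (c) the tests are ZJ and JK for the same measure.

Expression (2) is exactly the gain obtained by lowering a critical value until the size rises by the corresponding amount. In case (a), therefore, no procedure and no win measure has a real advantage at order $1/M$.

### 3.4 Corrected tests

Let $\hat\kappa_j$ be $\kappa_j$ evaluated at the empirical distribution of the pooled records. Truncate it to $[-\sqrt M,\sqrt M]$, and set it to zero if undefined. Given the matrices $H$ and $K$, this takes $O(M^2)$ operations.

**Corollary 2.** Multiply the critical value of the squared statistic of test $j$, or of the JEL log-likelihood ratio, by $\exp(\hat\kappa_j/M)$. Under (C1) and (C2), the resulting test satisfies $E|\alpha^*_j-\alpha|=o(1/M)$. It also has asymptotic level $\alpha$ in any model where the original statistic has its reference distribution as its limit.

Fang et al. (2026) prove that ZJ is asymptotically valid under the weak null of zero net benefit. Corrected ZJ keeps this property and gains second-order accuracy under no effect. The pooled variances of FS and FCL can be inconsistent under the weak null, even without clustering (Pratt, 1964; Phaibulpanich, 2026).

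## 4 Numerical illustration

The calculation in this section is an illustration and is not used in any proof. We set $\chi=0$, take $r$ proportional to $w$ times an independent variable with normal moments, and give $w$ gamma moments. With $v=\mathrm{CV}^2$, this gives

$$d=1+v,\qquad b=1+2v,\qquad \beta=3(1+2v)(1+3v)/(1+v).$$

**Table 1.** Two-term approximations for the net benefit with $M=20$ and $\alpha=0.05$. Predicted power uses (2), averages over CV $=0.3$ and $0.5$, and is anchored at the reported permutation power of $0.243$. The last row is from Fang et al. (2026).

| | FS | FCL | JK | ZJ | JEL |
|---|---|---|---|---|---|
| Size, CV $=0$ | 0.048 | 0.050 | 0.044 | 0.050 | 0.053 |
| Size, CV $=0.3$ | 0.047 | 0.049 | 0.047 | 0.057 | 0.054 |
| Size, CV $=0.5$ | 0.045 | 0.047 | 0.051 | 0.068 | 0.055 |
| Predicted power | 0.232 | 0.238 | 0.240 | 0.276 | 0.255 |
| Reported power | 0.230 | 0.239 | 0.243 | 0.269 | 0.271 |

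The predicted average size of FCL is $0.048$, matching the reported value. Size differences alone reproduce the reported power of FS and the three Wald tests to within $0.01$. The calculation understates the rejection rate of JEL, for which later terms or the omitted cyclic term may matter at $M=20$.

## 5 Discussion

The reliability of FS and FCL under no effect is structural: it holds for every comparison rule and cluster law satisfying our conditions. The ranking of ZJ, JK and JEL against them depends on the trial, and Theorem 1 allows it to be estimated from blinded data. When the weak null is of interest, corrected ZJ combines first-order validity with second-order accuracy and needs no resampling.

The results also give no support for choosing a ratio measure to gain power. Fang et al. (2026) report permutation power of $0.339$ for the win odds, against $0.243$ for the net benefit. Their appendix shows that these two tests coincide on the log scale, so the gap cannot arise from the tests defined here. By Theorem 3, the win ratio differs from both by only $O(1/M)$.

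Our analysis has three main limitations. First, it requires 1:1 allocation; otherwise the statistics generally differ at order $M^{-1/2}$. Second, the conditions exclude purely ordinal endpoints and unbounded cluster sizes. Third, the remainders are for fixed $P$, so they do not certify accuracy at a particular $M$. We have not run new simulations.

## Appendix

### A.1 Notation and smoothness of the cluster scores

Write $P_*,E_*$ for probability and expectation over the allocation, given the records. Write $P_\circ,E_\circ$ when the signs $\epsilon_i$ are instead independent and uniform. Then $P_*$ is $P_\circ$ conditioned on $\sum_i\epsilon_i=0$, an event of probability at least $c/\sqrt M$. Constants $c,C>0$ may change between lines, and $M$ is large. For a vector $u$, put

$$\overline u=M^{-1}\sum_iu_i,\qquad \langle u\rangle=M^{-1}\sum_i\epsilon_iu_i.$$

Let $h_{il},k_{il},r_i,w_i,a_{il},\hat\sigma,\hat b,\hat\beta$ be the quantities of Section 2 computed from the empirical distribution of the records. Thus $\overline r=0$ and $\overline{r^2}=\overline w=1$. Put

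$$x=\langle r\rangle,\qquad Z=\sqrt M\,x .$$

For a normalizing factor $\gamma$ that tends to one in probability,

$$r_i=\gamma\{r(\mathcal C_i)+D_i/\sqrt M\},\qquad D_i=M^{-1/2}\sum_l\{h(\mathcal C_i,\mathcal C_l)-r(\mathcal C_i)\}.$$

Let $\Lambda=1+(\overline{D^2})^{1/2}$. Then $E\Lambda^2\le C$.

Split the indices into three fixed blocks of nearly equal size. Let $\mathcal G$ be the event on which all of the following hold:

- $\max_i|D_i|\le\log M$;
- $\gamma$ and the ratio of the empirical mean of $K$ to $EK$ lie in $[1/2,2]$;
- the variance of the $r_i$ in each block is at least $1/8$;
- in each block, the empirical characteristic function of the $r(\mathcal C_i)$ is within $M^{-1/4}$ of its mean on $[-M,M]$.

Hoeffding's inequality, applied on a grid for the last item, gives $P(\mathcal G^c)=O(M^{-3})$. All the empirical quantities above are bounded on $\mathcal G$.

**Lemma A.1.** For each block $B$ and $|\vartheta|\le\pi/2$, the inequality

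$$\sum_{i\in B}\sin^2(\vartheta+vr_i)\ge cM\min(\vartheta^2+v^2,1)$$

holds (a) on $\mathcal G$, for all $|v|\le c\sqrt M/\Lambda$; and (b) with probability tending to one, for all $|v|\le J\sqrt M$, where $J$ is any fixed number.

*Proof.* Choose a constant $v_0$ with $v_0\max_i|r_i|\le\pi/4$ on $\mathcal G$. For $|v|\le v_0$, use $\sin^2y\ge cy^2$ on $|y|\le3\pi/4$ and the lower bound on the block variance.

For $|v|\ge v_0$, it suffices to bound

$$\Psi(v)=\Big||B|^{-1}\sum_{i\in B}e^{2\mathrm ivr_i}\Big|$$

away from one. Deleting the $D_i$ changes $\Psi$ by at most $C|v|\Lambda/\sqrt M$. By (C2), $\sup_{|y|\ge v_0}|Ee^{\mathrm iyr}|<1$. This proves (a).

For (b), approximate $h$ in $L^2(P\times P)$, to within $\eta$, by a kernel that is constant on products of the cells $F_1,\dots,F_n$ of a finite partition. Correspondingly $D_i=D_i^\circ+D_i^\dagger$, where $D_i^\circ$ depends on $i$ only through the cell of $\mathcal C_i$, and $E(D_i^\dagger)^2\le\eta^2+o(1)$. The phase due to $D_i^\circ$ is constant on each cell. Applying Hoeffding's inequality on a grid again gives, uniformly in $|v|\le J\sqrt M$,

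$$\Psi(v)\le\sum_{j}\big|E(1_{F_j}e^{\mathrm iyr})\big|_{y=2\gamma v}+CJ\big\{\overline{(D^\dagger)^2}\big\}^{1/2}+o_p(1).$$

Let $p>0$ be the absolutely continuous mass in (C2). By the Riemann–Lebesgue lemma, the sum is at most $1-3p/4$ once $|v|$ exceeds a constant $v_1$. Hence $\Psi\le1-p/2$ on $v_1\le|v|\le J\sqrt M$, except with probability $CJ^2\eta^2/p^2+o(1)$. Part (a) covers $|v|\le v_1$, and $\eta$ is arbitrary. ∎

Since $|\cos y|\le e^{-\sin^2y/2}$, the lemma gives

$$\int_{-\pi/2}^{\pi/2}\prod_{i\in B}\big|\cos(\vartheta+tr_i/\sqrt M)\big|\,d\vartheta\le CM^{-1/2}e^{-ct^2}+Ce^{-cM}\tag{A1}$$

for $|t|\le cM/\Lambda$ in case (a), and for $|t|\le JM$ in case (b). The bound persists if each argument is perturbed by $O(M^{-1/2})$, because $\sin^2(y+u)\ge\frac12\sin^2y-u^2$.

We also use the representation of Erdős and Rényi (1959), which is Fourier inversion of the constraint $\sum_i\epsilon_i=0$:

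$$E_*e^{\mathrm i\sum_i\epsilon_iu_i}=\int_{-\pi/2}^{\pi/2}\prod_i\cos(\vartheta+u_i)\,d\vartheta\Big/\int_{-\pi/2}^{\pi/2}\cos^M\vartheta\,d\vartheta.\tag{A2}$$

**Lemma A.2.** On $\mathcal G$, if $F\ge0$ does not depend on the signs in some block, then for every interval $I$,

$$E_*(F\,1\{Z\in I\})\le C(|I|+\Lambda/M)\,E_\circ F .$$

*Proof.* Put $T=cM/\Lambda$, and condition under $P_\circ$ on the signs outside the block. An interval of length $1/T$ has a nonnegative Fejér majorant whose Fourier transform is supported on $[-T,T]$ and bounded by $C/T$. Fourier inversion and (A1) then bound the conditional probability that $Z$ lies in this interval and $\sum_i\epsilon_i=0$ by $C/(T\sqrt M)$. Cover $I$ by such intervals, and divide by $P_\circ(\sum_i\epsilon_i=0)$. ∎

**Lemma A.3.** On $\mathcal G$, $\sup_{y>0}|P_*(|Z|>y)-2\Phi(-y)|\le C\Lambda/M$. Moreover,

$$M\{P_*(|Z|>z)-\alpha\}\to z\phi(z)\kappa_0\ \text{ in }L^1,\qquad \kappa_0=1-\beta(z^2-3)/6 .$$

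*Proof.* In (A2), put $\vartheta=u/\sqrt M$ and use $\log\cos y=-y^2/2-y^4/12+O(y^6)$. Lemma A.1 makes the region $|u|>\log M$ negligible. For $|t|\le\log M$, we obtain

$$E_*e^{\mathrm itZ}=e^{-t^2/2}\Big(1-\frac{6t^2+\hat\beta t^4}{12M}\Big)+O(M^{-2}\log^CM).$$

The error is also $O(t^2)$, which handles $|t|\le1/M$. For $|t|>\log M$, use (A1).

Now apply Esseen's smoothing inequality,

$$\sup|F-G|\le\frac1\pi\int_{-T}^T\frac{|\hat F(t)-\hat G(t)|}{|t|}\,dt+\frac{24\sup|G'|}{\pi T}.$$

With $T=cM/\Lambda$, it gives the first assertion. With $T=JM$ and $J$ arbitrary, it gives the second in probability. The first assertion and $E\Lambda^2\le C$ provide uniform integrability. ∎

### A.2 Perturbations of the rejection boundary

Call a scalar, vector or matrix built from the records *regular* if it is bounded on $\mathcal G$ and its entries converge uniformly, in probability, to a constant, to $u(\mathcal C_i)$, or to $B(\mathcal C_i,\mathcal C_l)$, respectively, for bounded functions $u,B$. By Hoeffding's inequality, all coefficient arrays below are regular.

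Call $Q$ *admissible* if it is a polynomial, with regular coefficients, in finitely many forms

$$\sqrt M\langle u\rangle\qquad\text{and}\qquad M^{-1}\sum_{i,l}\epsilon_i\epsilon_lB_{il},$$

where $u$ and $B$ are regular.

Write $O_*(M^{-q})$ for a quantity that, on $\mathcal G$, is at most $CM^{-q}\log^CM$ outside a set of allocations with $P_*$-probability $O(M^{-3})$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $P_\circ(|\epsilon^\top B\epsilon-\operatorname{tr}B|>t\|B\|_F)\le2e^{-ct}$ for $t\ge1$. Together with Hoeffding's inequality, it shows that such forms are $O_*(1)$, simultaneously for any polynomial number of them with uniformly bounded coefficients.

Let $\mathbb G$ be the centered Gaussian process with covariance $\operatorname{Cov}_P$. Define $Q_\infty$ by taking limits of the coefficients and making two replacements. A linear form becomes $\mathbb Gu$. A quadratic form becomes $EB(\mathcal C,\mathcal C)+\mathbb Q(B)$, where $\mathbb Q$ is the $L^2$-continuous linear extension of $\mathbb Q(uv')=\mathbb Gu\,\mathbb Gv-E(uv)$.

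Given $\mathbb Gr=y$, the conditional means of these two limits are

$$yE(ur)\qquad\text{and}\qquad EB(\mathcal C,\mathcal C)-EB(\mathcal C,\mathcal C')+(y^2-1)E(Brr').\tag{A3}$$

The second formula is immediate for $B=uv'$ and extends by continuity.

The likelihood ratio of the alternative in Section 3.3 is $L=\prod_i\{1+\epsilon_is(\mathcal C_i)/\sqrt M\}$. Put $L_\infty=\exp(\mathbb Gs-Es^2/2)$. The choice $s=0$ gives the null.

**Lemma A.4.** Let $Q$ be admissible. Let $\xi_M$ be a function of the records that converges in probability to a constant $\xi$ and satisfies $|\xi_M|\le C\Lambda$ on $\mathcal G$. Let $\mathbb I$ indicate the event

$$Z^2+(Q+\xi_M)/M+O_*(M^{-3/2})>z^2,$$

and put $\mathbb I_0=1\{|Z|>z\}$. Then, in $L^1$,

$$M\,E_*\{L(\mathbb I-\mathbb I_0)\}\to\frac{\phi(z)}{2z}\sum_{y=\pm z}E\{L_\infty(Q_\infty+\xi)\mid\mathbb Gr=y\}.$$

Also, $P_*(\mathbb I\ne\mathbb I_0)\le C\Lambda/M$ on $\mathcal G$, uniformly for $z$ in compact subsets of $(0,\infty)$.

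*Proof.* Under (C1), $EL^2\le C$. By Cauchy–Schwarz, the exceptional records and allocations contribute $O(M^{-3/2})$ to $E(L|\mathbb I-\mathbb I_0|)$, so we discard them.

*Step 1: truncation.* Each linear or quadratic form is a sum of three parts, each omitting one block. These parts have bounded $E_\circ$-moments of every order, by the tail bounds above. Also, $L$ is a product of three block factors with bounded moments. The arithmetic–geometric mean inequality and Lemma A.2 therefore give, for every $p$,

$$E_*\big[(1+|Q|+L)^p\,1\{Z\in I\}\big]\le C_p(|I|+\Lambda/M).\tag{A4}$$

Suppose $\mathbb I\ne\mathbb I_0$ and $2^j\le1+|Q|<2^{j+1}$. Then $|Z|$ is within $C(2^j+\Lambda)/M$ of $z$. By (A4) with $p=3$, the $E_*$-expectation of $L$ on this event is at most $C4^{-j}(2^j+\Lambda)/M$.

Summing over $j$ proves the last assertion of the lemma and gives uniform integrability over the records. It also shows that large $|Q|$ contributes negligibly. Since $\xi_M\to\xi$, it remains to treat windows $|Z-y|\le J/M$, for $y=\pm z$ and fixed $J$, in probability. We may pass to almost surely convergent subsequences.

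*Step 2: local limit for linear forms.* We use the band-limited test function method of Stone (1965). Let $\mathbf Y$ be a vector of linear forms, and let $\psi$ be continuous and integrable with compactly supported Fourier transform. Then

$$M\,E_*\big[e^{\mathrm i\tau\cdot\mathbf Y}\psi\{M(Z-y)\}\big]=\frac1{2\pi}\int\hat\psi(t/M)\,e^{-\mathrm ity}\,E_*e^{\mathrm itZ+\mathrm i\tau\cdot\mathbf Y}\,dt.$$

By (A2), the last expectation converges pointwise to $Ee^{\mathrm it\mathbb Gr+\mathrm i\tau\cdot\mathbf Y_\infty}$. Case (b) of (A1) justifies dominated convergence. The limit is

$$\phi(y)\,E(e^{\mathrm i\tau\cdot\mathbf Y_\infty}\mid\mathbb Gr=y)\int\psi .$$

Apply this to $\psi_0(t)e^{\mathrm i\tau_0t}$, where $\psi_0>0$ is a sum of two shifted Fejér kernels. Lévy's continuity theorem shows that $M$ times the law of $(M(Z-y),\mathbf Y)$ converges weakly, on bounded windows of the first coordinate, to

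$$\phi(y)\,dt\otimes\mathcal L(\mathbf Y_\infty\mid\mathbb Gr=y).$$

*Step 3: quadratic forms.* Approximate $B$ in $L^2(P\times P)$ by a bounded finite-rank kernel $B^\circ$. The quadratic form is then the sum of a polynomial in linear forms, the diagonal correction $M^{-1}\sum_i(B_{ii}-B^\circ_{ii})$, and an off-diagonal remainder $R$. Split $R$ into three parts as in Step 1. Lemma A.2 gives

$$M\,E_*\big[R^2\,1\{|Z-y|\le J/M\}\big]\le C(J+\Lambda)\{\|B-B^\circ\|_2^2+o_p(1)\}.$$

Letting $B^\circ\to B$ extends Step 2 to $Q$. It extends jointly to $L$, because $\log L=\sqrt M\langle s\rangle-\overline{s^2}/2+O(M^{-1/2})$.

*Step 4: integration.* With $t=M(Z-y)$, the difference $\mathbb I-\mathbb I_0$ becomes

$$1\{2yt+Q_\infty+\xi>0\}-1\{yt>0\}.$$

Its discontinuities are null for the limit measure, and (A4) allows the unbounded weight $L$. Its integral over $t$ is $(Q_\infty+\xi)/(2z)$, which proves the formula. ∎

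### A.3 Expansions of the statistics and proof of Theorem 1

Put

$$\ell_i=\langle a_{i\cdot}\rangle,\qquad \zeta_i=\langle k_{i\cdot}\rangle,\qquad \nu=1-\langle\zeta\rangle=1+O_*(M^{-1}).$$

The indicator that clusters $i$ and $l$ are in opposite arms is $(1-\epsilon_i\epsilon_l)/2$. Using it gives $\hat\theta=2\hat\sigma x/\nu$ and

$$
\begin{aligned}
e_i&:=\frac1m\sum_{l:\epsilon_l\ne\epsilon_i}\Big(\epsilon_ih_{il}-\frac{2x}\nu k_{il}\Big)
=\epsilon_ir_i-\langle h_{i\cdot}\rangle-\frac{2x}\nu(w_i-\epsilon_i\zeta_i)\\
&=\epsilon_ir_i-\ell_i+2x\epsilon_i\zeta_i+O_*(M^{-3/2}).
\end{aligned}
$$

We have $\overline e=0$ exactly, and

$$\overline{e^2}=1-U/M+O_*(M^{-3/2}),\qquad U=M\big\{2\langle r\ell\rangle-\overline{\ell^2}-4x\,\overline{r\zeta}\big\}.$$

*FS, FCL and ZJ.* Take $\lambda=0$ first. The squared statistics are exactly

$$(M-1)x^2,\qquad \frac{(M-2)x^2}{1-x^2},\qquad \frac{(M-2)x^2}{\overline{e^2}}.$$

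*JK.* Deleting cluster $i$ gives $\Delta_i:=\hat\theta-\hat\theta_{(-i)}=\hat\sigma y_i/(m\nu)$, where

$$y_i=\frac{e_i}{1-(w_i-\epsilon_i\zeta_i)/(m\nu)}=e_i\Big\{1+\frac{w_i-\epsilon_i\zeta_i}m\Big\}+O_*(M^{-2}).$$

Hence

$$\overline y=2M^{-3/2}V_1+O_*(M^{-2}),\qquad \overline{y^2}=1+(4\hat b-U)/M+O_*(M^{-3/2}),$$

with $V_1=\sqrt M\{\langle rw\rangle-\overline{w\ell}-\overline{r\zeta}\}$. The squared JK statistic is $Z^2M/\{(M-1)(\overline{y^2}-\overline y^{\,2})\}$.

*JEL.* The pseudo-values are proportional to $X_i=x+(1-1/M)y_i$. With $V_2=\sqrt M\{\langle r^3\rangle+3x-3\overline{r^2\ell}\}$, their moments are

$$
\begin{aligned}
\sqrt M\,\overline X&=Z+2V_1/M+O_*(M^{-3/2}),\\
\overline{X^2}&=1+(Z^2-2+4\hat b-U)/M+O_*(M^{-3/2}),\\
\overline{X^3}&=V_2/\sqrt M+O_*(M^{-1}),\\
\overline{X^4}&=\hat\beta+O_*(M^{-1/2}).
\end{aligned}
$$

The JEL statistic is $2\max_t\sum_i\log(1+tX_i)$. The $X_i$ are bounded outside the exceptional set, so this concave function has its maximum at $t=\overline X/\overline{X^2}+O_*(M^{-3/2})$. Taylor expansion gives

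$$M\Big\{\overline X^{\,2}/\overline{X^2}+\tfrac23\overline{X^3}\;\overline X^{\,3}-\tfrac12\overline{X^4}\;\overline X^{\,4}\Big\}+O_*(M^{-3/2}).$$

Thus each squared statistic, and the JEL statistic, equals $Z^2+Q/M+O_*(M^{-3/2})$ with the following admissible $Q$.

| Test | $Q$ |
|---|---|
| FS | $-Z^2$ |
| FCL | $Z^2(Z^2-2)$ |
| ZJ | $Z^2(U-2)$ |
| JK | $Z^2(U+1-4\hat b)$ |
| JEL | $Z^2(U+2-4\hat b-Z^2)+4ZV_1+\frac23Z^3V_2-\frac12\hat\beta Z^4$ |

*The log scale.* The squared delta-method factor is $1-\frac43\hat\theta^2+O(\hat\theta^4)$. Also,

$$(1-\hat\theta^2)\{\operatorname{atanh}\hat\theta-\operatorname{atanh}\hat\theta_{(-i)}\}=\Delta_i-\hat\theta\Delta_i^2+O_*(M^{-3}).$$

For JK and JEL, this replaces the leading $x$ by $x-\frac83\hat\sigma^2x^3$ and $y_i$ by $y_i-4\hat\sigma^2xr_i^2/M$, up to $O_*(M^{-2})$. So $\lambda=1$ subtracts $\frac{16}3\hat\sigma^2Z^4$ from $Q$ for FCL, ZJ, JK and JEL, and a further $8\hat\sigma^2Z^2$ for JEL.

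*Conditional means.* We have $a(\mathcal C,\mathcal C)=2wr$ and $E(a\mid\mathcal C)=r$. By (A3), given $\mathbb Gr=\pm z$, the three quadratic forms in $U$ have the following limiting means:

$$
\begin{aligned}
M\langle r\ell\rangle:&\quad 2b-1+(z^2-1)E(r^2f),\\
M\overline{\ell^2}:&\quad Ea^2-1+(z^2-1)Ef^2,\\
Mx\,\overline{r\zeta}:&\quad z^2\omega .
\end{aligned}
$$

Hence $U_\infty$ has conditional mean $z^2+\Gamma$. The conditional means of the limits of $V_1$ and $V_2$ are $\pm z\{b-E(wf)-\omega\}$ and $\pm z\{\beta+3-3E(r^2f)\}$.

The squared $t_{M-2}$ quantile is $z^2\{1+(z^2+1)/(2M)\}+O(M^{-2})$. Lemmas A.3 and A.4 with $s=0$ now give

$$\kappa_j=\kappa_0+z^{-2}E(Q_\infty\mid\mathbb Gr=z)-\tfrac12(z^2+1)\,1\{t\text{ reference}\}.$$

Substitution yields the five stated coefficients.

*The permutation test.* This test rejects when $Z^2/\nu^2>q_M$, where $q_M$ is the conditional $1-\alpha$ quantile. We have $Z^2/\nu^2=Z^2+Q/M+O_*(M^{-2})$ with $Q=2Z^2M\langle\zeta\rangle$.

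The uniform bounds in Lemmas A.3 and A.4 show that $\xi_M=M(z^2-q_M)$ satisfies $|\xi_M|\le C\Lambda$ on $\mathcal G$. For a fixed constant $\xi$, the test with critical value $z^2-\xi/M$ has a size coefficient that is affine and strictly increasing in $\xi$. By monotonicity, $\xi_M$ converges in probability to the root of that function. Lemma A.4 therefore applies and gives $\kappa_{\rm perm}=0$. ∎

### A.4 Proof of Theorem 2

Part (i) follows from $\beta\ge1$.

*Decomposition and bound.* Non-informative cluster size gives $E(r\mid N)=0$ and $E(h\mid\mathcal C,N')=rw'$. Hence $E(\chi\mid\mathcal C,N')=0$ and $Eg=E(wg)=\omega=0$.

The kernel $a=(rw'+wr')+\chi$ is the sum of a symmetric and an antisymmetric part. Therefore $Ea^2=2d+E\chi^2$ and $f=w+g$. Substitution in Theorem 1 gives the formula for $\Gamma$ and, for $\lambda=0$,

$$\kappa_{\rm JEL}=\beta/2+2b-5d+2-z^2(d-1)-2E(r^2g)-(z^2-1)Eg^2-E\chi^2.\tag{A5}$$

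Antisymmetry gives $E(rg)=0$. The kernel $gr'-rg'$ has squared norm $2Eg^2$, and its inner product with $\chi$ is also $2Eg^2$. Thus $E\chi^2\ge2Eg^2$. Since also $E(r^2g)\le\{(\beta-1)Eg^2\}^{1/2}$,

$$\mathcal T\le2(z^2-1)\{(\beta-1)Eg^2\}^{1/2}-(z^2+1)Eg^2 .$$

Maximizing over $Eg^2$ proves (1).

*Construction.* Groups of linearly ordered individuals can compare cyclically (Moon and Moser, 1967). We use a quantitative version of this idea.

Fix $t\in\mathbb R$ and $\beta_0>1$. Let a cluster effect $\Xi$ be symmetric on $\{0,\pm\sqrt{\beta_0}\}$ with variance one, so that $E\Xi^4=\beta_0$. Given $\Xi$, draw $N$ independent outcomes on $[-1,1]$ from the density

$$\tfrac12\big\{1+3\varepsilon^2\Xi P_1(y)-35\varepsilon t(\Xi^2-1)P_2(y)+\varepsilon\Xi P_3(y)\big\},$$

where the $P_n$ are Legendre polynomials and $\varepsilon$ is small. Take $\mathcal W=\operatorname{sign}(y-y')$. The marginal law is uniform, so $r\propto\sum_jY_j$ and (C2) holds.

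The antisymmetric form $\Omega(p,q)=\frac14\iint\operatorname{sign}(y-y')p(y)q(y')\,dy\,dy'$ satisfies

$$\Omega(P_1,1)=\tfrac13,\qquad \Omega(P_2,1)=\Omega(P_3,1)=0,\qquad \Omega(P_2,P_3)=-\tfrac1{35}.$$

As $N\to\infty$, the bounded variable $H/N^2$ therefore converges in every $L^p$, $p<\infty$, to

$$\varepsilon^2\big[\Xi-\Xi'+t\{(\Xi^2-1)\Xi'-\Xi(\Xi'^2-1)\}\big]+O(\varepsilon^3).$$

Let $N\to\infty$ and then $\varepsilon\to0$. We obtain $r\to\Xi$ and $g\to t(\Xi^2-1)$, with

$$\beta\to\beta_0,\qquad E(r^2g)\to t(\beta_0-1),\qquad Eg^2\to t^2(\beta_0-1),\qquad E\chi^2\to2t^2(\beta_0-1).$$

The choice $t=(z^2-1)/(z^2+1)$ gives equality in (1) in the limit. This completes (ii).

*Rankings.* With equal sizes, $b=d=1$. Hence $\kappa_{\rm FCL}-\kappa_{\rm FS}=(z^2-3)/2$ and $\kappa_{\rm ZJ}-\kappa_{\rm JK}=1$.

In the construction, the limiting coefficients are affine in $\beta_0$. With $p=(z^2-3)/6$, their slopes are

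$$
\begin{aligned}
\text{FS, FCL:}&\quad -p,\\
\text{ZJ, JK:}&\quad -p+2(z^2-1)t-(z^2+1)t^2,\\
\text{JEL:}&\quad \tfrac12-2t-(z^2+1)t^2 .
\end{aligned}
$$

For large $\beta_0$, the choice $t=1/2$ gives the first ordering in (iii), with positive slope for ZJ and JK. The choice $t=-1/(z^2+1)$ gives the second, with positive slope for JEL. The two orderings disagree on all eight remaining pairs. ∎

### A.5 Proofs of Theorem 3 and the corollaries

*Proof of Theorem 3.* We have $\pi_j=E(L\mathbb I_j)$, so Lemma A.4 gives a finite limit for every difference. Note that

$$\phi(y)E(L_\infty\mid\mathbb Gr=y)=\phi(y-\delta).$$

In case (a), $L_\infty$ is a function of $\mathbb Gr$. In cases (b) and (c), the difference of the two limiting corrections is a function of $\mathbb Gr$, by the table in Section A.3. In all three cases the conditional expectation in Lemma A.4 factors. The difference of the corrections, including the constants $\xi$, has conditional mean $z^2(\kappa_j-\kappa_{j'})$ at both $\pm z$. This gives (2). ∎

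*Proof of Corollary 1.* Here $r=\sqrt3\,V$ with $V$ uniform on $[-1,1]$, and $h=\sqrt3\operatorname{sign}(V-V')$. Direct integration gives $\beta=9/5$, $E\chi^2=1$ and $g=(r^2-1)/2$. Thus $E(r^2g)=2/5$ and $Eg^2=1/5$, and

$$\kappa_{\rm ZJ}=\frac{z^2-3}5+\frac35(z^2-1)-1=\frac{4z^2-11}5 .$$

The Brunner–Munzel degrees of freedom equal $(M-2)/\{1+(\langle e^2\rangle/\overline{e^2})^2\}=M+O_*(1)$. Using them changes the critical value by only $O_*(M^{-2})$. ∎

*Proof of Corollary 2.* Under (C1) and (C2), $\hat\kappa_j$ is a regular scalar with limit $\kappa_j$. The correction adds $-z^2\hat\kappa_j$ to $\xi_M$ in Lemma A.4, which cancels the coefficient. In any model, the truncation ensures $\exp(\hat\kappa_j/M)\to1$, which proves the second assertion. ∎

## References

Bickel, P. J., Götze, F. and van Zwet, W. R. (1986). The Edgeworth expansion for U-statistics of degree two. *Ann. Statist.* 14.

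Bickel, P. J. and van Zwet, W. R. (1978). Asymptotic expansions for the power of distributionfree tests in the two-sample problem. *Ann. Statist.* 6.

Bloznelis, M. and Götze, F. (2022). Edgeworth approximations for distributions of symmetric statistics. *Probab. Theory Related Fields*; arXiv:2102.03589.

Brunner, E. and Munzel, U. (2000). The nonparametric Behrens–Fisher problem: asymptotic theory and a small-sample approximation. *Biom. J.* 42.

Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. *Stat. Med.* 29.

DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. *Ann. Statist.* 19.

Erdős, P. and Rényi, A. (1959). On the central limit theorem for samples from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 4.

Fang, X., Cao, Z. and Li, F. (2025). Sample size determination for win statistics in cluster-randomized trials. arXiv:2510.22709.

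Fang, X., Tong, G., Huang, Y., Wilson, F. P., Heagerty, P. J. and Li, F. (2026). Statistical inference with win statistics in cluster-randomized trials with hierarchical composite outcomes. arXiv:2604.18341.

Finkelstein, D. M. and Schoenfeld, D. A. (1999). Combining mortality and longitudinal measures in clinical trials. *Stat. Med.* 18.

Gafarov, B. and Ura, T. (2026). Refined cluster robust inference. arXiv:2603.24786.

Jiang, X., Lim, L.-H., Yao, Y. and Ye, Y. (2011). Statistical ranking and combinatorial Hodge theory. *Math. Program.* 127.

Jing, B.-Y., Yuan, J. and Zhou, W. (2009). Jackknife empirical likelihood. *J. Amer. Statist. Assoc.* 104.

Maesono, Y. (1997). Edgeworth expansions of a studentized U-statistic and a jackknife estimator of variance. *J. Statist. Plann. Inference* 61.

Mancl, L. A. and DeRouen, T. A. (2001). A covariance estimator for GEE with improved small-sample properties. *Biometrics* 57.

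Moon, J. W. and Moser, L. (1967). Generating oriented graphs by means of team comparisons. *Pacific J. Math.* 21.

Noguchi, K., Konietschke, F., Marmolejo-Ramos, F. and Pauly, M. (2021). Permutation tests are robust and powerful at 0.5% and 5% significance levels. *Behav. Res. Methods* 53.

Oku, M. (2026). Revisiting the Brunner-Munzel test from the viewpoint of local linear approximation. arXiv:2609.19986.

Phaibulpanich, A. (2026). How wrong can a rank-based sample-size calculation be? A sharp bound of 16/9 for ordinal outcomes. arXiv:2609.06575.

Pocock, S. J., Ariti, C. A., Collier, T. J. and Wang, D. (2012). The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. *Eur. Heart J.* 33.

Pratt, J. W. (1964). Robustness of some procedures for the two-sample location problem. *J. Amer. Statist. Assoc.* 59.

Robinson, J. (1978). An asymptotic expansion for samples from a finite population. *Ann. Statist.* 6.

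Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* 36.

Zhang, D. and Jeong, J.-H. (2021). Inference on win ratio for cluster-randomized semi-competing risk data. *Jpn. J. Stat. Data Sci.* 4.
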